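# Horizon-Free Policy Adaptation without Adaptability

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in one environment often has to be reused in another, where interaction is expensive. Song, Mavalankar, Sun and Gao (2020) showed that a model-based learner can reproduce the source state trajectories up to total variation error $O(HA/\sqrt T+H\bar\epsilon)$. Here $H$ is the horizon, $A$ the number of actions, $T$ the number of rounds, and $\bar\epsilon$ an average one-step mismatch between the environments. We improve both terms. Given a finite class $\mathcal F$ containing the target dynamics, our algorithm uses $T$ episodes and attains error
$$(1+o(1))\,\eta^\star+O\Big(\sqrt{A\log|\mathcal F|/T}\Big),$$
where $\eta^\star$ is the smallest error of any policy in the target environment. The bound does not depend on the horizon or the number of states, and it assumes no similarity between the environments. A matching lower bound shows that the second term is optimal up to an absolute constant.

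## 1 Introduction

Training a policy in a simulator is far cheaper than training it on a physical system. Since the two have different dynamics, the policy must be adapted before use. One way to do so without rewards is to make the new (target) environment produce the same state trajectories as the old (source) one.

Song et al. (2020) analyzed this problem. Their algorithm, PADA, alternates between fitting a target model and choosing the action whose predicted next state is closest to that of the source. Their main theorem says that one of the first $T$ policies, $\hat\pi$, has trajectory error
$$O\big(HA\,T^{-1/2}+H\,\mathbb E_{s\sim d_{\hat\pi}}[\epsilon_s]\big),\tag{1}$$
where $\epsilon_s$ bounds the unavoidable one-step mismatch at state $s$. To our knowledge this is still the best guarantee for the problem without structural assumptions on the target MDP. It has two limitations. The first term needs $T\gg H^2A^2$. The second adds up local errors, and it can be vacuous even when some policy matches the source exactly.

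In this paper we remove both limitations. With $\varepsilon_T=\sqrt{A\log(|\mathcal F|/\delta)/T}$, we obtain error
$$\eta^\star+O\Big(\varepsilon_T\sqrt{1+\eta^\star\log(1/\varepsilon_T)}\Big)$$
with probability $1-\delta$. The benchmark $\eta^\star$ ranges over all randomized, history-dependent policies and has coefficient one. Competing with it requires exploration, because the best policy may accept a poor match now in return for a better one later. Our main technical result shows that this exploration costs a single factor of $A$ in the number of episodes, however long the horizon.

Sections 2 and 3 cover related work and notation. Section 4 presents the algorithm and the main theorem. Section 5 gives a planning-free variant with stationary deterministic policies, and Section 6 gives the lower bound. Proofs are in the appendices.

## 2 Related Work

**Imitation Learning.** PADA builds on data aggregation (Ross et al., 2011). Guarantees for learning from state-only data (Sun et al., 2019; Kidambi et al., 2021; Song et al., 2024) are polynomial in $H$, and their main results concern data that a policy can generate in the learner's own MDP. Foster, Block and Misra (2024) prove horizon-free bounds for behavior cloning, and Rohatgi et al. (2025) study its misspecified version. Both use expert actions in the environment of interest, which policy adaptation does not provide.

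**Horizon-Free Reinforcement Learning.** For general model classes, Huang et al. (2024) and Wang et al. (2024) obtain online bounds that are logarithmic in $H$. These scale with an eluder dimension, which can be of order $|\mathcal F|$ even with two actions. Our bound has no such parameter.

**Model-based Exploration.** We separate estimation from decision making as in Foster et al. (2021) and explore by model disagreement as in Henaff (2019). Our estimator combines tempered posteriors (Zhang, 2006), a quantile version of the "feel-good" bonus (Zhang, 2022), and the metric median (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). The analysis uses test supermartingales (Shafer and Vovk, 2019) and log-optimal portfolios (Cover and Thomas, 2006). The new step is the transfer of a test from one model to a population of models (Lemmas 6 and 8).

**Lower Bounds.** The standard contextual bandit construction (Agarwal et al., 2012) loses a factor $\sqrt{\log A}$. For bandits with expert advice, Ito (2024) removed this loss for restricted learners, and Chase et al. (2025) removed it using an adaptive adversary. We borrow their paired-action instance and analyze it with i.i.d. contexts and an unrestricted learner.

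## 3 Preliminaries

The state space $\mathcal S$ is standard Borel, and the target action set $\mathcal A$ has $A$ elements. An episode is $s_0,a_0,\dots,a_{H-1},s_H$ with $s_0$ fixed. A random initial state is modeled by one extra transition. A *model* is a transition kernel $f(\cdot|s,a)$.

A *policy* draws a random seed and chooses $a_h$ as a measurable function of the seed and $s_{0:h}$. In particular, mixtures of policies are policies. We write $\mathbb P_f^\pi$ and $\mathbb E_f^\pi$ for the law of the seed and episode and its expectation, and $\rho_f^\pi$ for the law of the states alone.

For probability measures, $\|p-p'\|=\sup_G|p(G)-p'(G)|$, and $D(p,p')=1-\int\sqrt{dp\,dp'}$ is the squared Hellinger distance. Recall that $\sqrt D$ is a metric and $\|p-p'\|\le\sqrt{2D(p,p')}$. For two models, put
$$D_{f,g}(s,a)=D\big(f(\cdot|s,a),g(\cdot|s,a)\big),\qquad \Delta(f,g)=\min\Big\{1,\sum_{h<H}D_{f,g}(s_h,a_h)\Big\}.$$
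We write $p[\varphi]=\int\varphi\,dp$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

## 4 Policy Adaptation with Model Disagreement

### 4.1 Basic Definitions

The source dynamics $f^{(s)}$ and policy $\pi^{(s)}$ are known. They define a kernel $q(\cdot|s)=f^{(s)}(\cdot|s,\pi^{(s)}(s))$ with trajectory law $Q$. The target dynamics $f^\star$ are unknown. Define
$$\eta(f)=\inf_\pi\|\rho_f^\pi-Q\|,\qquad \eta^\star=\eta(f^\star).$$
Let $d_\pi$ and $d^{(s)}$ be the average laws of $s_0,\dots,s_{H-1}$ under $\rho^\pi_{f^\star}$ and $Q$.

The learner has a finite model class $\mathcal F$. We identify kernels with jointly measurable densities with respect to $\nu(\cdot|s)=q(\cdot|s)+\sum_{f\in\mathcal F,a}f(\cdot|s,a)$.

### 4.2 Algorithm

The algorithm keeps a distribution $\mu$ on $\mathcal F$. For $f\in\mathcal F$, let
$$\operatorname{rad}_f(s,a)=\min\big\{r:\ \mu\{f':D_{f,f'}(s,a)\le r\}>1/2\big\}.$$
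The *median model* of $\mu$ copies, at each $(s,a)$, the first $f$ of smallest radius. The *disagreement* between $\mu$ and a model $g$ is
$$I(\mu,g)=\max_\pi\ \mathbb E_g^\pi\,\mathbb E_{f\sim\mu}\,\Delta(f,g).\tag{2}$$
The maximum is attained by backward induction over histories.

**Algorithm 1.** Set $\iota=\log(|\mathcal F|/\delta)$, $\gamma=4\iota/T$ and $\varepsilon_T=\sqrt{A\iota/T}$. Let $\mu_1$ be uniform. For $n=1,\dots,T$:

1. Let $g_n$ be the median model of $\mu_n$.
2. Choose $\pi_n$ with $\|\rho_{g_n}^{\pi_n}-Q\|\le\eta(g_n)+\varepsilon_T$, and $\pi_n'$ attaining $I(\mu_n,g_n)$.
3. Run one target episode with $\pi_n$ or $\pi_n'$, chosen by a fair coin.
4. With $m_n=\min\{m:\mu_n\{f:\eta(f)\le m\}\ge1/8\}$, update
$$\mu_{n+1}(f)\propto\mu_n(f)\,e^{\gamma\mathbf 1\{\eta(f)<m_n\}}\prod_{h<H}\sqrt{f(s_{h+1}|s_h,a_h)}.\tag{3}$$

Output the uniform mixture $\hat\pi$ of the policies $\pi_n$ from the $\lceil T/4\rceil$ rounds with smallest $\eta(g_n)$.

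Only step 3 uses the target environment. The other steps enumerate $\mathcal F$ and plan over histories, so the guarantee concerns samples and not running time.

### 4.3 Analysis

Of the two assumptions of Song et al., adaptability and realizability, we keep only the second.

**Assumption 1 (Realizability).** $f^\star\in\mathcal F$.

Write $\ell(\varepsilon)=1+\log(1/\varepsilon)$, and note that $\varepsilon\ell(\varepsilon)\le1$ on $(0,1]$.

**Theorem 1 (Main Theorem).** *Let Assumption 1 hold, $\delta\in(0,1)$ and $\varepsilon_T\le1$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\|\rho_{f^\star}^{\hat\pi}-Q\|\le\eta^\star+C\varepsilon_T\sqrt{1+\eta^\star\ell(\varepsilon_T)}.$$

The right side is at most $(1+C\varepsilon_T\ell(\varepsilon_T))\eta^\star+C\varepsilon_T$, which is the form in the abstract. By the AM–GM inequality it is also at most $2\eta^\star+O(\varepsilon_T)$.

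**Remark 1 (Comparison with (1)).** By definition, $\eta^\star$ is at most the actual error of every policy produced by PADA. Suppose also that *adaptability* holds:
$$\min_a\|f^\star(\cdot|s,a)-q(\cdot|s)\|\le\epsilon_s\quad\text{for all }s.\tag{4}$$
Coupling the greedy policy with the source step by step then gives $\eta^\star\le H\,\mathbb E_{s\sim d^{(s)}}[\epsilon_s]$.

The gain can be nearly maximal. Let the source emit fair bits, and let two target actions emit bits with means $\frac12\pm\epsilon$. Random actions give $\eta^\star=0$. Every deterministic policy, including those of PADA, has Hellinger affinity at most $(1-\epsilon^2/2)^H$ with $Q$, and hence error at least $1-e^{-H\epsilon^2/2}$.

Finally, $T$ in (1) counts updates on population losses, whereas ours counts sampled episodes.

**Remark 2 (Rewards).** The same bound controls the difference between source and target returns for every state-based reward with total in $[0,1]$.

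**Remark 3 (Infinite classes).** Run the algorithm on a cover of radius $\delta/(TH)$ in the metric $\sup_{s,a}\|f(\cdot|s,a)-f'(\cdot|s,a)\|$. The runs under $f^\star$ and under its nearest cover element can be coupled to agree with probability $1-\delta$. Theorem 1 therefore holds with the covering number in place of $|\mathcal F|$, confidence $1-2\delta$, and an extra error $O(\delta/T)$. For Lipschitz parametric classes, $H$ then enters only through a logarithm.

**Corollary 1 (Continuous Action Space).** *Let $\mathcal A=[0,1]^d$, let Assumption 1 hold, and suppose $\|f^\star(\cdot|s,a)-f^\star(\cdot|s,a')\|\le L\|a-a'\|_\infty$ with $L>0$. Algorithm 1 on a suitable grid gives, with probability at least $1-\delta$,*
$$\|\rho_{f^\star}^{\hat\pi}-Q\|\le2\eta^\star+C(HL)^{\frac d{d+2}}(\iota/T)^{\frac1{d+2}}+C\sqrt{\iota/T}.$$

The corresponding rate of Song et al. is $HT^{-1/(2d+2)}$. For $d=1$, their $HT^{-1/4}$ becomes $(H/T)^{1/3}$.

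The difficulty in Theorem 1 is to show that $\eta(g_n)$ is not much larger than $\eta^\star$. By duality, $\eta(g_n)$ is certified by a test that separates $Q$ from every policy in $g_n$. We modify this test one transition at a time so that it remains valid in a random model $f\sim\mu_n$. The costs of the modifications are charged to decrements of supermartingales. They therefore telescope instead of growing with $H$.

## 5 A Planning-Free Implementation

When the tolerances in (4) are known, the optimal statistical rate is available with one-step computations and stationary deterministic policies. We use plurality voting, as in the bandit halving algorithm (Kakade et al., 2008).

**Algorithm 2.** Discard the models that violate (4), and let $\mu_1$ be uniform on the rest. Each model $f$ votes at $s$ for the first action minimizing $\|f(\cdot|s,a)-q(\cdot|s)\|$, which is PADA's rule. In round $n$, let $\pi_n(s)$ be the first action with the largest $\mu_n$-weight of votes. Run $\pi_n$ for one episode and apply (3) with $\gamma=0$.

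**Theorem 2.** *Under Assumption 1 and (4), with probability at least $1-\delta$,*
$$\frac1T\sum_{n=1}^T\Big(\|\rho_{f^\star}^{\pi_n}-Q\|-2H\,\mathbb E_{s\sim d_{\pi_n}}[\epsilon_s]\Big)\le42\,\varepsilon_T.$$

In particular, some iterate satisfies (1) with $HA/\sqrt T$ replaced by $\varepsilon_T$.

## 6 Lower Bound

**Theorem 3.** *Let $A,H\ge2$, $T\ge1$ and $N\ge(4A)^3$. There are a source and a class of at most $N$ models, each satisfying (4) with $\epsilon_s\equiv0$, with the following property. For every algorithm using $T$ episodes there is an $f^\star$ in the class such that, with probability greater than $1/2$,*
$$\|\rho_{f^\star}^{\hat\pi}-Q\|\ge\frac1{68}\min\Big\{1,\sqrt{\frac{A\log N}T}\Big\}.$$

Thus, at constant confidence and for $N\ge(4A)^3$, the minimax excess error over instances with $\eta^\star\le1/\ell(\varepsilon_T)$ is $\Theta(\min\{1,\sqrt{A\log N/T}\})$. Over all instances, our upper and lower bounds differ by at most a factor of order $\sqrt{\ell(\varepsilon_T)}$.

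## 7 Conclusion

A learner can match a source policy almost as well as the target environment permits, using a number of episodes that does not depend on the horizon. Two questions remain open. We do not know whether the logarithm in Theorem 1 is necessary when $\eta^\star$ is a constant. We also do not know whether the guarantee can be achieved efficiently with a maximum likelihood oracle.

## References

- Agarwal, Dudík, Kale, Langford, Schapire (2012). Contextual bandit learning with predictable rewards. arXiv:1202.1334.
- Brown, Purves (1973). Measurable selections of extrema. *Ann. Statist.*
- Chase, Ito, Mehalel (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
- Cover, Thomas (2006). *Elements of Information Theory*, Chapter 16.
- Foster, Block, Misra (2024). Is behavior cloning all you need? NeurIPS.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
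- Garsia (1973). *Martingale Inequalities*.
- Henaff (2019). Explicit explore-exploit algorithms in continuous state spaces. NeurIPS.
- Hsu, Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Huang, Zhong, Wang, Yang (2024). Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. arXiv:2312.04464.
- Ito (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS.
- Jacod, Shiryaev (2003). *Limit Theorems for Stochastic Processes*.
- Jayram (2009). Hellinger strikes back. APPROX-RANDOM.
- Kakade, Shalev-Shwartz, Tewari (2008). Efficient bandit algorithms for online multiclass prediction. ICML.
- Kidambi, Chang, Sun (2021). MobILE: Model-based imitation learning from observation alone. arXiv:2102.10769.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
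- Rohatgi, Block, Huang, Krishnamurthy, Foster (2025). Computational-statistical tradeoffs at the next-token prediction barrier. COLT.
- Ross, Gordon, Bagnell (2011). A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS.
- Shafer, Vovk (2019). *Game-Theoretic Foundations for Probability and Finance*.
- Sion (1958). On general minimax theorems. *Pacific J. Math.*
- Song, Bagnell, Singh (2024). Hybrid reinforcement learning from offline observation alone. arXiv:2406.07253.
- Song, Mavalankar, Sun, Gao (2020). Provably efficient model-based policy adaptation. arXiv:2006.08051.
- Sun, Vemula, Boots, Bagnell (2019). Provably efficient imitation learning from observation alone. ICML.
- Wang, Zhou, Lui, Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Zhang (2006). From ε-entropy to KL-entropy. *Ann. Statist.*
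- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*

## Appendix A. Detailed Analysis of Algorithm 1 (Proof of Theorem 1)

All stopping times are capped at $H$. Besides Doob's inequalities and optional stopping, we use two standard facts.

- **Minimax.** For nonempty bounded convex subsets $U,V$ of a Hilbert space, $\sup_U\inf_V\langle u,v\rangle=\inf_V\sup_U\langle u,v\rangle$. This is the theorem of Sion (1958) applied to their weakly compact closures.
- **Selection.** A Borel function on the product of a standard Borel space and a compact metric space, upper semicontinuous in the second variable, has a Borel maximizer in that variable (Brown and Purves, 1973).

### A.1 Accuracy of the Learned Model

The first lemma is a form of the classical comparison with the Hellinger process (Jacod and Shiryaev, 2003; see also Jayram, 2009).

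**Lemma 1.** *For all $f,g,\pi$, we have $\frac14\mathbb E_g^\pi\Delta(f,g)\le D(\mathbb P_f^\pi,\mathbb P_g^\pi)\le12\,\mathbb E_g^\pi\Delta(f,g)$.*

*Proof.* Work under $\mathbb P_g^\pi$. Put $D_h=D_{f,g}(s_h,a_h)$ and $L_h=\prod_{j<h}\sqrt{(f/g)(s_{j+1}|s_j,a_j)}$. Given the seed and $s_{0:h}$, the variable $L_{h+1}$ has mean $L_h(1-D_h)$ and second moment at most $L_h^2$. The distance to be bounded is $\mathsf D=1-\mathbb EL_H$. For every stopping time $\tau$, we have $\mathbb E(L_\tau-1)^2\le2(1-\mathbb EL_\tau)$.

The process $L_h\exp(\sum_{j<h}D_j)$ is a supermartingale, so $\mathsf D\ge\mathbb E[L_H\Delta]$. Since $L_H\ge\frac12-\frac12(L_H-1)^2$ and $\Delta\le1$, we get $\mathsf D\ge\frac12\mathbb E\Delta-\mathsf D$. This is the lower bound.

Let $\tau$ be the first $h$ with $L_h>2$ or $\sum_{j\le h}D_j>1$. Then $1-\mathbb EL_\tau=\mathbb E\sum_{h<\tau}L_hD_h\le2\mathbb E\Delta$. On $\{\tau<H\}$ we have $L_\tau\le2(L_\tau-1)^2+2\Delta$. Therefore
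$$\mathsf D\le1-\mathbb EL_\tau+\mathbb E[L_\tau;\tau<H]\le(2+8+2)\,\mathbb E\Delta.\qquad\square$$

Define $\mathcal E_n(\pi)=\mathbb E_{f\sim\mu_n}D(\mathbb P_f^\pi,\mathbb P_{f^\star}^\pi)$.

**Lemma 2 (The Median Model).** *For every $\pi$, we have $D(\mathbb P_{g_n}^\pi,\mathbb P_{f^\star}^\pi)\le768\,\mathcal E_n(\pi)$.*

*Proof.* Two sets of mass greater than $1/2$ intersect, so $D_{g_n,f^\star}\le4\operatorname{rad}_{f^\star}$ everywhere. We claim that on every episode
$$\Delta(g_n,f^\star)\le16\,\mathbb E_{f\sim\mu_n}\Delta(f,f^\star).$$
This is clear if $\{f:\Delta(f,f^\star)=1\}$ has mass at least $1/4$. Otherwise, at each step, a mass of at least $1/4$ lies outside that set and has $D_{f,f^\star}(s_h,a_h)\ge\operatorname{rad}_{f^\star}(s_h,a_h)$. Summing over $h$ gives $\frac14\sum_h\operatorname{rad}_{f^\star}(s_h,a_h)\le\mathbb E_f\Delta(f,f^\star)$, which proves the claim. Take $\mathbb E_{f^\star}^\pi$ and apply both sides of Lemma 1. $\square$

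Let $\mathcal E_n$ denote the value of $\mathcal E_n(\cdot)$ at the policy executed in round $n$. In Algorithm 1 it equals $\frac12\mathcal E_n(\pi_n)+\frac12\mathcal E_n(\pi_n')$.

**Lemma 3 (The Weights).** *For update (3) with $\gamma\in[0,1]$, with probability at least $1-\delta$,*
$$\gamma\,\#\{n:\eta^\star<m_n\}+\sum_n\mathcal E_n\le\iota+\gamma T/4.$$

*Proof.* Let $\Phi_n$ be the total unnormalized weight before round $n$, divided by the square root of the likelihood of $f^\star$ so far. Thus $\Phi_1=1$. The boosted models have mass less than $1/8$, so
$$\mathbb E[\Phi_{n+1}/\Phi_n\mid\text{past}]\le1+(e^\gamma-1)/8-\mathcal E_n\le e^{\gamma/4-\mathcal E_n}.$$
By Markov's inequality, $\Phi_{T+1}\le\delta^{-1}\exp(\gamma T/4-\sum_n\mathcal E_n)$ with probability at least $1-\delta$. The term of $f^\star$ in $\Phi_{T+1}$ is at least $|\mathcal F|^{-1}\exp(\gamma\,\#\{n:\eta^\star<m_n\})$. $\square$

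### A.2 Transferring a Test between Models

In Lemmas 4–8, fix a distribution $\mu$ on $\mathcal F$, a model $g$ dominated by $\nu$, and $\varepsilon\in(0,\frac12]$ such that
$$A\,I(\mu,g)\le\varepsilon^2.\tag{5}$$
A process $X$ is *adapted* if $X_h$ is a function of $s_{0:h}$. It is an *$f$-supermartingale* if it is also nonnegative and
$$\int X_{h+1}(s_{0:h},s')\,f(ds'|s_h,a)\le X_h(s_{0:h})$$
for every history and every action. In that case $\mathbb E_f^\pi X_\tau\le X_0$ for all policies and stopping times.

In Lemmas 4 and 6, $P=\rho_g^{\pi^\circ}$ for an arbitrary fixed policy $\pi^\circ$. We first replace the truncation in $\Delta$ by a stopping time that sees only states.

**Lemma 4.** *There is a finitely valued random pair $\omega=(f,\sigma)$, with $f\sim\mu$ and $\sigma$ a stopping time of the states, such that for every $\pi$,*
$$\mathbb E_\omega\Big[\mathbb E_g^\pi\sum_{h<\sigma}D_{f,g}(s_h,a_h)+P(\sigma<H)\Big]\le13\varepsilon^2/A.\tag{6}$$

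*Proof.* First fix $\pi$ and consider the fair mixture of $\pi$ and $\pi^\circ$ in $g$. Let $\bar\pi$ draw $a_h$ afresh from its conditional law given $s_{0:h}$ under this mixture. This preserves the law of $(s_{0:h},a_h)$ for each $h$.

Work under $\mathbb P_g^{\bar\pi}$ and fix $f$. Put $D_h=D_{f,g}(s_h,a_h)$, $\bar D_h=\mathbb E[D_h|s_{0:h}]$ and $\bar\Delta=\min\{1,\sum_h\bar D_h\}$. Since actions are drawn afresh, $\bar D_h=\mathbb E[D_h|s_{0:h},a_{0:h-1}]$. If $\tau$ is the first $h$ with $\sum_{j<h}D_j\ge1$, then
$$\mathbb E\bar\Delta\le\mathbb E\Big[\sum_{h<\tau}\bar D_h+\mathbf 1_{\tau<H}\Big]=\mathbb E\Big[\sum_{h<\tau}D_h+\mathbf 1_{\tau<H}\Big]\le3\,\mathbb E\Delta(f,g).$$
Let $\sigma$ be the first $h$ with $\sum_{j\le h}\bar D_j>1$. Both $\mathbb E\sum_{h<\sigma}D_h$ and $\mathbb P(\sigma<H)$ are at most $\mathbb E\bar\Delta$. Passing to the components of the mixture costs a factor of two. For this choice of $\sigma$, the left side of (6) is therefore at most $12I(\mu,g)$.

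It remains to exchange the quantifiers. Let $\mathbb U$ be the state-action trajectory law of uniformly random actions in $g$. Every policy has density at most $A^H$ with respect to $\mathbb U$. The left side of (6) is the inner product, in $\mathbb R\oplus L^2(\mathbb U)$, of $(1,\text{density of }\pi)$ with $(\mathbb E_\omega P(\sigma<H),\ \mathbb E_\omega\sum_{h<\sigma}D_h)$. Both vectors range over bounded convex sets, so the minimax theorem applies. $\square$

The next lemma modifies a single transition. In its application, $x$ is the growth factor of a test and $z$ is that of a reserve which pays for model error.

**Lemma 5 (One Step).** *Let $X\in(0,1]$ and $k\ge0$ be numbers, and let $x,z$ be positive functions with $Xx\le1$. Define*
$$\theta=\min\{k,1\},\quad\kappa=\max\{k,k^2\},\quad\lambda=\min\{1,\kappa X\},\quad\zeta=\min\{z/x-1,\,1\},$$
$$y=x(1+\theta\zeta),\quad x'=\frac{y}{1-\lambda+\lambda y},\quad\xi=\theta\zeta,\quad\xi'=-\min\{1,\lambda(y-1)\}.$$
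*Let $p$ be a probability measure with $p[x]\le1$ and $p[z]\le1$.*

*(a) If $2D(p,p')\le k^2X(1-p[z])$, then $p'[x']\le1$.*

*(b) We have $\xi,\xi'\in[-1,1]$ and $x'/x\ge(1+\xi)(1+\xi')\ge1-3k$.*

*(c) With $b=1-p[\sqrt{xz}]$ and $c=Xp[(x-1)^2]$,*
$$-p[x(\xi+\xi')]\lesssim(k+k^2)(b+c),\qquad p[x(\xi^2+\xi'^2)]\lesssim k^2(b+c).$$

*Proof.* Note that $\theta\kappa=k^2$.

(a) If $k=0$, then $p'=p$ and $x'=x$. If $\lambda=1$, then $x'=1$. Otherwise $\lambda\theta=k^2X$. Put $\varphi=1-\lambda+\lambda y$. Since $y\le(1-\theta)x+\theta z$,
$$p[\varphi]\le1-\lambda\theta(1-p[z])\le1-2D(p,p').$$
The AM–GM inequality gives $p[\varphi]+p'[1/\varphi]\ge2-2D(p,p')$, so $p'[1/\varphi]\ge1$. Now use $x'-1=\frac{1-\lambda}\lambda(1-1/\varphi)$.

(b) The ranges are immediate. The first inequality follows from $1/(1+t)\ge(1-t)_+$ for $t>-1$. The second is trivial unless $k\le1/3$. In that case $\xi\ge-k$ and $\xi'\ge-\lambda y\ge-2k$.

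(c) The identity
$$2b=p[(\sqrt x-\sqrt z)^2]+(1-p[x])+(1-p[z])$$
has three nonnegative terms. With $\psi=\sqrt{z/x}$, checking $\psi\le\sqrt2$ and $\psi>\sqrt2$ separately gives
$$\zeta^2\le6(\psi-1)^2,\qquad\psi^2-1-2(\psi-1)^2\le\zeta\le\psi^2-1.$$
Hence $p[x\zeta^2]\le12b$ and $-4b\le p[x\zeta]\le2b$. This settles the terms in $\xi$.

For $\xi'$, expand
$$x(y-1)=(x-1)^2+(x-1)+\theta x\zeta+\theta x(x-1)\zeta.$$
Using $2x(x-1)\zeta\le(x-1)^2+x^2\zeta^2$ and $Xx\le1$, we get $Xp[x(y-1)]\le\frac32c+8\theta b$. Since $\lambda\le\kappa X$,
$$-p[x\xi']\le\lambda\,p[x(y-1)]\le\tfrac32\kappa c+8k^2b.$$

Next, $\lambda x\le1+\lambda|x-1|$ implies $\lambda|y-1|\le2\lambda|x-1|+|\xi|$. Thus $|\xi'|\le2j+|\xi|$, where $j=\min\{1,\lambda|x-1|\}$. If $k\le1$, then $xj^2\le k^2X^2x(x-1)^2\le k^2X(x-1)^2$. If $k>1$, then
$$xj^2\le j^2+|x-1|j\le2\lambda(x-1)^2\le2k^2X(x-1)^2.$$
In both cases $p[x\xi'^2]\le16k^2c+24k^2b$. $\square$

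Let $X$ be a $g$-supermartingale with values in $(0,1]$. Define a measure $\tilde P$ of total mass $X_0$ on trajectories that may be killed. From history $s_{0:h}$, move with the sub-probability kernel $(X_{h+1}/X_h)\,P(ds_{h+1}|s_{0:h})$, and kill the trajectory with the remaining probability. For every event $G$ determined by $s_{0:h}$,
$$\tilde P(G,\ \text{alive at }h)=\mathbb E_P[X_h;G].\tag{7}$$
We write $\tilde{\mathbb E}$ for integration under $\tilde P$, and $\tilde{\mathbb E}_h$ for conditional expectation at time $h$.

**Lemma 6 (Transfer).** *For each $\omega=(f,\sigma)$ there is an $f$-supermartingale $X'$ with $X'_0=X_0$. There is also an adapted $[0,1]$-valued process $(B_h)_{h<H}$, not depending on $\omega$, such that on every trajectory*
$$\mathbb E_\omega\big(1-X'_{h+1}/X_{h+1}\big)_+^2\lesssim B_h^2.\tag{8}$$
*Its maximum $B^*$ before killing satisfies*
$$\tilde{\mathbb E}B^*\lesssim\varepsilon,\qquad\tilde{\mathbb E}(B^*)^2\lesssim\varepsilon^2\ell(\varepsilon).\tag{9}$$

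*Proof.* **Step 1: construction.** With the convention $0/0=0$, put
$$r_h(a)=A\,\mathbb E_\omega\big[\mathbf 1_{h<\sigma}D_{f,g}(s_h,a)\big],\qquad K_h=\max_a\frac{\mathbf 1_{h<\sigma}D_{f,g}(s_h,a)}{r_h(a)}.$$
Bounding the maximum by a sum gives $\mathbb E_\omega K_h\le1$ at every history. This is the only place where the number of actions is paid for.

Define the reserve by $Z_H=\varepsilon^2$ and
$$Z_h=\max_a\big\{r_h(a)+g(\cdot|s_h,a)[Z_{h+1}]\big\}.$$
By (6), $Z_0\le14\varepsilon^2$. Put $u_h=\sqrt{Z_h/X_h}$ and $k_h=u_h\sqrt{2K_h}$, so that
$$\mathbb E_\omega k_h^2\le2u_h^2.\tag{10}$$

At each history, use Lemma 5 with $X=X_h$, $k=k_h$, $x_h=X_{h+1}/X_h$ and $z_h=Z_{h+1}/Z_h$. Set
$$\alpha_h=\prod_{j<h}x_j'/x_j,\qquad X'_h=\alpha_{h\wedge\sigma}X_{h\wedge\sigma}.$$
For $h<\sigma$ and $p=g(\cdot|s_h,a)$, we have $1-p[z_h]\ge r_h(a)/Z_h$. Therefore
$$k_h^2X_h(1-p[z_h])\ge2K_hr_h(a)\ge2D_{f,g}(s_h,a).$$
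By Lemma 5(a), $X'$ is an $f$-supermartingale. Define
$$B_h^2=\min\Big\{1,\ u_h^2+\mathbb E_\omega\big[(1-\alpha_h)_+^2+\mathbf 1_{\sigma\le h}\big]\Big\}.$$
Lemma 5(b) gives $(1-\alpha_{h+1})_+\le(1-\alpha_h)_++3k_h$. Together with (10), this proves (8).

**Step 2: the local costs telescope.** Now let $p=P(\cdot|s_{0:h})$, which is a mixture of the laws $g(\cdot|s_h,a)$. Define $b_h,c_h$ as in Lemma 5(c), and put $v_h=b_h+c_h$ and $G_h=2-X_h$. None of these depends on $\omega$. Set $u,k,b,c,G,B$ to zero once the trajectory is killed, and set $\xi,\xi'$ to zero on the killing step and afterwards. Direct computation gives
$$\tilde{\mathbb E}_hu_{h+1}^2\le u_h^2,\qquad\tilde{\mathbb E}_hu_{h+1}=u_h(1-b_h),$$
and, at a live history,
$$\tilde{\mathbb E}_hG_{h+1}=2(1-X_h)p[x_h]+X_h-c_h\le G_h-c_h.$$

Fix $t\in[\varepsilon,1]$ and let $\tau$ be the first $h$ with $u_h>t$. Put
$$U_h=\max_{j\le h}u_j,\qquad U=\max_{h<\tau}u_h,\qquad V=\sum_{h<\tau}u_hv_h,\qquad\Lambda_t=\varepsilon^2\big(1+\log(t/\varepsilon)\big),$$
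where an empty maximum is zero. Since $\tilde{\mathbb E}u_0^2=Z_0$, the maximal inequality gives
$$\tilde P(\max_hu_h>r)\le14\varepsilon^2/r^2\quad(r>0).\tag{11}$$
As $U\le t$, integration yields $\tilde{\mathbb E}U^2\lesssim\Lambda_t$.

On $\{j<\tau\}$, telescoping gives $\tilde{\mathbb E}_j\sum_{j\le h<\tau}u_hb_h\le u_j$. Since $U_h$ is nondecreasing and $0\le G_h\le2$, summation by parts gives
$$\tilde{\mathbb E}_j\sum_{j\le h<\tau}u_hc_h\le\tilde{\mathbb E}_j\sum_{j\le h<\tau}U_h(G_h-G_{h+1})\le2\,\tilde{\mathbb E}_jU.$$
Following Garsia (1973), we deduce
$$\tilde{\mathbb E}V^2\le2\,\tilde{\mathbb E}\sum_{j<\tau}u_jv_j\,\tilde{\mathbb E}_j\sum_{j\le h<\tau}u_hv_h\le6\,\tilde{\mathbb E}[UV].$$
The variable $V$ is bounded, so Cauchy–Schwarz gives $\tilde{\mathbb E}V^2\le36\,\tilde{\mathbb E}U^2$. Also $\sum_{h<\tau}u_h^2v_h\le UV$. Hence
$$\tilde{\mathbb E}V^2+\tilde{\mathbb E}\sum_{h<\tau}u_h^2v_h\lesssim\Lambda_t.\tag{12}$$

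**Step 3: the accumulated loss.** For numbers $t_i\ge-1$,
$$1-\prod_i(1+t_i)\le\Big(-\sum_it_i\Big)_++4\sum_it_i^2.$$
This is trivial if some $t_i<-\frac12$, and otherwise it follows from $\log(1+t_i)\ge t_i-t_i^2$. For each $\omega$, define
$$M_h=\sum_{j<h}\big(\xi_j+\xi_j'-\tilde{\mathbb E}_j[\xi_j+\xi_j']\big),\qquad W_h=\sum_{j<h}\big(k_j^2v_j+\xi_j^2+\xi_j'^2\big).$$
On trajectories alive at $h$, Lemma 5(b,c) gives
$$(1-\alpha_h)_+\lesssim|M_h|+\sum_{j<h}k_jv_j+W_h.$$
The left side is at most one, so $W_h$ may be replaced by $\sqrt{W_h}$.

Minkowski's inequality and (10) give $\mathbb E_\omega(\sum_{j<\tau}k_jv_j)^2\le2V^2$. Doob's $L^2$ inequality and Lemma 5(c) give
$$\tilde{\mathbb E}\Big[\max_{h\le\tau}M_h^2+W_\tau\Big]\lesssim\tilde{\mathbb E}\sum_{h<\tau}k_h^2v_h.$$
By (10) and (12), the $\omega$-average of the right side is $\lesssim\Lambda_t$. Moreover, (6) and (7) give $\mathbb E_\omega\tilde P(\sigma<H,\text{ alive at }\sigma)\le13\varepsilon^2$. Combining these bounds,
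$$\tilde{\mathbb E}\max_{h<\tau}B_h^2\lesssim\Lambda_t.$$

By (11), $\tilde P(\tau<H)\le14\varepsilon^2/t^2$. Taking $t=1$ proves the second bound in (9). For general $t$, Markov's inequality gives $\tilde P(B^*>t)\lesssim\Lambda_t/t^2$. Therefore
$$\tilde{\mathbb E}B^*\lesssim\varepsilon+\int_\varepsilon^1\Lambda_t\,t^{-2}\,dt\lesssim\varepsilon.\qquad\square$$

### A.3 Comparing the Best Achievable Errors

Lemma 6 controls the loss under a policy in $g$, but we need to control it under $Q$. The log-optimal portfolio connects the two. A subscript $h$ on a law denotes its marginal on $s_{0:h}$.

**Lemma 7.** *Let $Q'\ll Q$ be a probability measure and $\beta>0$. There are a policy with state law $P^{\log}$ in $g$, and a $[0,\infty]$-valued $g$-supermartingale $w$ with $w_0=\beta$, such that $dQ'_h=(w_h/\beta)\,dP_h^{\log}$ on $\{w_h<\infty\}$.*

*Proof.* At a given history, let $q'$ be the next-state density of $Q'$. Write $g_a=g(\cdot|s_h,a)$, $g_p=\sum_ap(a)g_a$, and $\bar g$ for the uniform mixture. Choose an action distribution $p$ maximizing
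$$\int_{\bar g>0}q'\log(g_p/\bar g)\,d\nu.$$
Since $g_p/\bar g\le A$, Fatou's lemma makes this objective upper semicontinuous, so $p$ can be chosen measurably. The maximum is nonnegative, so $g_p>0$ almost everywhere on $\{q'\bar g>0\}$.

The derivative in the direction of action $a$ is nonpositive. By monotone convergence of the difference quotients, $\int_{\bar g>0}g_aq'/g_p\,d\nu\le1$. Play $p$ and set $w_{h+1}=w_h\,q'/g_p$, where $0/0=0$ and the values $0$ and $\infty$ are absorbing. Both claims follow. $\square$

**Lemma 8 (Comparison).** *Under (5),*
$$\eta(g)\le\mathbb E_{f\sim\mu}\,\eta(f)+C\varepsilon\sqrt{1+\eta(g)\ell(\varepsilon)}.$$

*Proof.* Choose a policy whose state law $P^{\rm fit}$ in $g$ has error $\eta'\le\eta(g)+\varepsilon$. If $\eta'=0$ there is nothing to prove. Otherwise $Q'=(Q-P^{\rm fit})_+/\eta'$ is a probability measure, and
$$Q\le P^{\rm fit}+\eta'Q'.\tag{13}$$
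Apply Lemma 7 with $\beta=\varepsilon\sqrt{\eta'\ell(\varepsilon)}<1$, and let $P=\frac12(P^{\rm fit}+P^{\log})$.

*The test.* We have $\eta(g)=\inf_\pi\sup_{0\le Y\le1}(\mathbb E_QY-\mathbb E_g^\pi Y)$, where $Y$ ranges over functions of the state trajectory. Apply the minimax theorem in $L^2(Q+\rho_g^{\rm unif})$, take an $\varepsilon$-optimal $Y$, and put $Y_H=\max\{Y,\varepsilon\}$. Define $Y_h=\max_ag(\cdot|s_h,a)[Y_{h+1}]$. Then $Y_0=\max_\pi\mathbb E_g^\pi Y_H$, so
$$\mathbb E_QY_H-Y_0\ge\eta(g)-2\varepsilon.$$

Apply Lemma 6 to the $g$-supermartingale $X_h=\min\{1,(Y_h+w_h)/2\}$. Let $\tau$ be the first $h$ with $X_h=1$. Since $\beta<1$, we have $\tau\ge1$. Under every policy in $f$, the test $\min\{1,2X'_\tau\}$ has mean at most $2X_0=Y_0+\beta$. With $S=(Y_H-2X'_\tau)_+$, it follows that
$$\eta(f)\ge\eta(g)-2\varepsilon-\beta-\mathbb E_QS.\tag{14}$$

*The shortfall.* Put $R=(1-X'_\tau/X_\tau)_+$, so that $\mathbb E_\omega R^2\lesssim B_{\tau-1}^2$ by (8). There are two cases.

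- If $X_\tau=1$, then $S\le(2R-1)_+\le R^2$.
- Otherwise $\tau=H$ and $2X_H=Y_H+w_H$. Then $S\le(2X_HR-w_H)_+$. This is at most $X_H^2R^2/w_H$ when $w_H>0$, which holds $Q'$-almost surely.

In both cases $S\le2X_\tau R$. By (7) and (9),
$$\mathbb E_\omega\mathbb E_{P^{\rm fit}}S\lesssim\mathbb E_P[X_\tau B_{\tau-1}]\le\tilde{\mathbb E}B^*\lesssim\varepsilon.$$

On $\{X_h<1\}$ we have $w_h\le2X_h$, so Lemma 7 gives
$$dQ'_h\le(2w_h/\beta)\,dP_h\le(4X_h/\beta)\,dP_h.\tag{15}$$
If $B_{\tau-1}>t$, then $X_h<1$ at the first time $h$ with $B_h>t$. Splitting according to that time and using (15) and (7),
$$Q'(B_{\tau-1}>t)\le(4/\beta)\,\tilde P(B^*>t).$$
Integrating against $2t\,dt$ shows that the first case contributes at most $C\beta^{-1}\tilde{\mathbb E}(B^*)^2$ to $\mathbb E_\omega\mathbb E_{Q'}S$. By the first inequality in (15), the second case contributes at most
$$C\beta^{-1}\mathbb E_P[X_HB_{H-1}^2]\le C\beta^{-1}\tilde{\mathbb E}(B^*)^2.$$

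Now (13) and (9) give
$$\mathbb E_\omega\mathbb E_QS\lesssim\varepsilon+\eta'\varepsilon^2\ell(\varepsilon)/\beta=\varepsilon+\beta.$$
Average (14) over $\omega$ and use $\eta'\ell(\varepsilon)\le1+\eta(g)\ell(\varepsilon)$. $\square$

**Proof of Theorem 1.** We may assume that $\varepsilon_T$ is below a small absolute constant, since otherwise the claim is trivial. In particular $\gamma\le1$.

On the event of Lemma 3, we have $\sum_n\mathcal E_n\le2\iota$, and at most $T/2$ rounds have $\eta^\star<m_n$. Hence at least $\lceil T/4\rceil$ rounds satisfy both $m_n\le\eta^\star$ and $\mathcal E_n\le8\iota/T$.

Fix such a round. Lemmas 1 and 2 and the triangle inequality for $\sqrt D$ give
$$I(\mu_n,g_n)\le4\,\mathbb E_{f\sim\mu_n}D\big(\mathbb P_f^{\pi_n'},\mathbb P_{g_n}^{\pi_n'}\big)\lesssim\mathcal E_n(\pi_n')\lesssim\iota/T.$$
Let $\mu$ be $\mu_n$ conditioned on $\{\eta(f)\le m_n\}$. Since $\mu\le8\mu_n$, condition (5) holds for $g=g_n$ and $\varepsilon=C_0\varepsilon_T$, with an absolute $C_0\ge1$.

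Put $x=(\eta(g_n)-\eta^\star)_+$ and $\ell=\ell(\varepsilon_T)$. Lemma 8 gives
$$x\lesssim\varepsilon_T\sqrt{1+\eta^\star\ell}+\varepsilon_T\sqrt{x\ell}.$$
By AM–GM and $\varepsilon_T\ell\le1$, this implies $x\lesssim\varepsilon_T\sqrt{1+\eta^\star\ell}$.

The same bound holds in all $\lceil T/4\rceil$ output rounds, because they have the smallest values of $\eta(g_n)$. In each of them, Lemma 2 gives
$$\|\rho_{f^\star}^{\pi_n}-Q\|\le\eta(g_n)+\varepsilon_T+C\sqrt{\mathcal E_n}.$$
By Cauchy–Schwarz, the average of $\sqrt{\mathcal E_n}$ over these rounds is at most $\sqrt{8\iota/T}$. Convexity of total variation completes the proof. $\square$

### A.4 Extension to Continuous Action Space (Proof of Corollary 1)

Let $m_0=(H^2L^2T/\iota)^{1/(d+2)}$ and $m=\max\{1,\lfloor m_0\rfloor\}$. Use the centers of the $m^d$ cubes of side $1/m$ as actions. By stepwise coupling, rounding the actions of any policy changes its state law by at most $HL/(2m)\le HL/m_0$. The best error on the grid is therefore at most $\eta^\star+HL/m_0$. Also
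$$\varepsilon_T=\sqrt{m^d\iota/T}\le\sqrt{\iota/T}+HL/m_0.$$
Apply Theorem 1 in the form $2\eta^\star+O(\varepsilon_T)$, which is trivial when $\varepsilon_T>1$. $\square$

## Appendix B. Analysis of Algorithm 2 (Proof of Theorem 2)

Fix a round $n$. At each state $s$, the models voting for $\pi_n(s)$ have mass at least $1/A$. Among them, take the first one minimizing $D_{f,f^\star}(s,\pi_n(s))$, and let $g(\cdot|s,\pi_n(s))$ be its prediction. At other actions let $g=f^\star$. On every episode of $\pi_n$,
$$\Delta(g,f^\star)\le2A\,\mathbb E_{f\sim\mu_n}\Delta(f,f^\star).$$
This is clear if $\{f:\Delta(f,f^\star)=1\}$ has mass at least $1/(2A)$. Otherwise, at each step, voters of mass at least $1/(2A)$ lie outside that set. Each has $D_{f,f^\star}\ge D_{g,f^\star}$ at that step, and summing over steps gives the inequality.

Lemma 1 now yields
$$t_n:=\|\rho_g^{\pi_n}-\rho_{f^\star}^{\pi_n}\|\le\sqrt{192A\,\mathcal E_n}.$$

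By construction, $\|g(\cdot|s,\pi_n(s))-q(\cdot|s)\|\le\epsilon_s$. Couple these two chains step by step until the first $h$ with $\sum_{j\le h}\epsilon_{s_j}>1$. The probability that they separate earlier, and the probability that this time is less than $H$, are each at most $\mathbb E_g^{\pi_n}\min\{1,\sum_{h<H}\epsilon_{s_h}\}$. That expectation is at most $t_n+H\,\mathbb E_{d_{\pi_n}}[\epsilon_s]$. Therefore
$$\|\rho_{f^\star}^{\pi_n}-Q\|\le3t_n+2H\,\mathbb E_{d_{\pi_n}}[\epsilon_s].$$
Lemma 3 with $\gamma=0$ gives $\sum_n\mathcal E_n\le\iota$. Average over $n$, apply Cauchy–Schwarz, and use $3\sqrt{192}<42$. $\square$

## Appendix C. The Lower Bound (Proof of Theorem 3)

**The instance.** Put $J=\lfloor A/2\rfloor$, $m=\lfloor N/J\rfloor$ and $\vartheta^2=\min\{1,J\log m/(64T)\}$. The assumptions imply $J\ge A/3$ and $m\ge\max\{256,4J^2,N^{2/3}\}$. Actions are pairs $(i,y)\in[J]\times\{\pm1\}$, with one action duplicated if $A$ is odd.

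In every environment, $s_1$ is a uniform context $c\in\{\pm1\}^m$, and $s_2\in\{\pm1\}$ is absorbing. In the source, $s_2$ has mean $\vartheta$ at every context. In model $f_{ij}$, for $(i,j)\in[J]\times[m]$, action $(i',y)$ gives mean $\vartheta yc_j\mathbf 1_{i'=i}$. Thus action $(i,c_j)$ matches the source exactly.

Let $\mathbb P_0$ describe the algorithm's run in an auxiliary environment where $s_2$ always has mean zero. Let $T_i$ count the episodes that use pair $i$ at the context. Fix $i$ with $\mathbb E_0T_i\le T/J$, and put $k=\lfloor16T/J\rfloor$. Then $\mathbb P_0(T_i>k)\le1/16$.

For the output policy, let $\chi_j$ be the mean of $yc_j\mathbf 1_{i'=i}$ over a fresh context and the policy's action $(i',y)$. Its error in $f_{ij}$ is at least $\vartheta(1-\chi_j)/2$. The coordinates $c_j$ are orthonormal, so Bessel's inequality gives $\sum_j\chi_j^2\le1$. Hence at most four indices have $\chi_j\ge1/2$.

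**Likelihood ratios.** Consider the first $k$ episodes that use pair $i$. Let $L_{j,n}$ be the product of $1+\vartheta yc_js_2$ over those that have occurred by round $n$. Under $\mathbb P_0$ this is a martingale, and
$$\mathbb E_0L_{j,n}^2\le(1+\vartheta^2)^k\le m^{1/4}.$$
On $\{T_i\le k\}$, the variable $L_{j,T}$ is the likelihood ratio of the whole run under $f_{ij}$.

The martingale $\bar L_n=m^{-1}\sum_jL_{j,n}$ has increments bounded in absolute value by $\vartheta|m^{-1}\sum_jL_{j,n-1}c_j|$, whichever action is chosen. The fresh context is independent of the past, so
$$\mathbb E_0(\bar L_T-1)^2\le T\vartheta^2m^{-3/4}\le\frac{m^{-1/4}\log m}{128}\le\frac1{64}.$$
Using Cauchy–Schwarz for both error terms below,
$$\begin{aligned}
\frac1m\sum_j\mathbb P_{f_{ij}}\big(\chi_j<\tfrac12\big)&\ge\mathbb E_0[\bar L_T;T_i\le k]-\frac1m\sum_j\mathbb E_0\big[L_{j,T};\chi_j\ge\tfrac12\big]\\
&\ge\frac{15}{16}-\frac18-\sqrt{m^{1/4}\cdot\frac4m}\ \ge\ \frac9{16}.
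\end{aligned}$$
For some $j$, the error therefore exceeds $\vartheta/4$ with probability at least $9/16$. Finally, $\vartheta^2\ge\min\{1,A\log N/(288T)\}$ and $4\sqrt{288}<68$. $\square$
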